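# Identification over Networks of Additive Noise Channels with Link-by-Link Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiese, Labidi, Deppe and Boche showed that a channel with non-discrete additive noise and noiseless feedback admits arbitrarily large identification codes at a fixed blocklength. We determine how far this extends to finite directed networks of independent, power-constrained links with non-discrete additive noise. Each link either has noiseless feedback to its own transmitter or has a noise density of bounded variation. Two nodes hold identities, and a node reachable from all others decides whether they are equal. We give a necessary and sufficient condition for arbitrarily large codes to exist at a fixed blocklength. For absolutely continuous noise, the condition is that a feedback link joins the two nodes directly, so a single relay destroys the effect. If there is no such link and all links have finite capacity, we determine the identification capacity on the doubly exponential scale, with a strong converse. It is the smallest total capacity entering two disjoint node sets, one around each identity, which no feedback link joins. If this minimum is zero, the logarithm of the code size is quadratic in the blocklength. Codes may be interactive and randomized, and deterministic codes suffice if every link has feedback.

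**Index Terms.** Identification theory, feedback, common randomness, relay networks, network coding, strong converse

```
          +--------+           +--------+
 i -> s --| link 1 |--+--> r --| link 2 |--+--> t <- j     "Is i = j?"
      ^   +--------+  |    ^   +--------+  |
      +---------------+    +---------------+
```

*Fig. 1. Two hops, each with its own noiseless feedback.*

## I. Introduction

Many tasks in monitoring, control and distributed storage only require checking whether two pieces of data agree. This is the identification problem of Ahlswede and Dueck [1]; see [7] for a recent survey. With randomized encoding, the number of identities that a discrete memoryless channel (DMC) can distinguish is doubly exponential in the blocklength. The optimal rate on this scale is the Shannon capacity [1], [4].

Noiseless feedback helps because it turns the channel output into common randomness. For DMCs, the resulting capacities were found in [2], and second-order rates in [6]. For non-discrete additive noise, Wiese, Labidi, Deppe and Boche [3] showed that the effect is much stronger. Once the blocklength suffices for the required error probabilities, there is no limit on the number of identities. Zhao et al. [5] extended this to the Gaussian multiple access channel.

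In these works, as in the study of multi-way channels with complete feedback [8], the sender sees what the final receiver sees. In a network, it is more natural for feedback to span a single hop, as in Fig. 1. Each hop then has infinite identification capacity. So does every cut, if the nodes on each side are merged, and cut-set arguments give no upper bound. The question is whether the end-to-end capacity is infinite too.

The closest earlier work on relays that we know of is by Rosenberger et al. [9]. They test equality through one relay and give upper and lower capacity bounds for the case where only the outer nodes have local randomness. Venkatesan and Anantharam [10] determined how much common randomness *all* nodes of a network of DMCs can agree on. The total number of bits needed for deterministic equality tests in noiseless networks was studied in [11], [12]. Finally, two players with private coins must send on the order of $\sqrt{\log N}$ bits to a referee in order to compare identities from a set of size $N$ [13]–[15]. To our knowledge, no identification capacity formula was known for general network topologies, with or without feedback.

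We treat arbitrary finite networks of independent links with non-discrete additive noise. Any subset of the links may have feedback, provided that the others have noise densities of bounded variation. We first characterize the networks in which the conclusion of [3] holds. For the remaining networks, we find the identification capacity under the assumption that all links have finite Shannon capacity. In Fig. 1, it equals the Shannon capacity of the second link, whatever the finite capacity of the first.

The direct part combines the coloring construction of [2], [3] with linear network coding [17], [18]. The converse has to deal with interaction, with cycles, and with the unlimited randomness shared across every feedback link. We use a change of measure to write the acceptance probability as a bilinear form whose kernel is bounded in terms of only those links which *enter* two node sets. We then adapt the sampling argument of Babai and Kimmel [15] to such forms.

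Section II contains the model, the results and a discussion. The proofs are in Section III, and Section IV concludes the paper.

## II. System Model and Main Results

### A. Notation

Logarithms $\log$ and information quantities are to base 2, and $\ln$ is the natural logarithm. We write $[L]=\{1,\ldots,L\}$, $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. Relative entropy is denoted by $D(\cdot\Vert\cdot)$. All functions are assumed to be measurable.

### B. System Model

#### 1) Networks with additive noise

A *network* is a finite directed graph $(\mathcal V,\mathcal E)$ together with a set $\mathcal F\subset\mathcal E$ of *feedback links*. Cycles and parallel links are allowed. At time $k$, the tail of link $e$ chooses a real input $X_{e,k}$, and its head observes
$$Y_{e,k}=X_{e,k}+Z_{e,k}.$$
If $e\in\mathcal F$, the tail observes $Y_{e,k}$ as well. All noise variables are independent, and $Z_{e,k}$ has a non-discrete distribution $P_e$. For $e\notin\mathcal F$ we assume that $P_e$ has a density of bounded variation, as Gaussian, Laplace and uniform noise do. We call a link *singular* if $P_e$ is not absolutely continuous.

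Each link has a number $\Gamma_e>0$ and is subject either to the peak constraint $|X_{e,k}|\le\Gamma_e$ or to the average constraint $\sum_{k=1}^nX_{e,k}^2\le n\Gamma_e$. As in [3], the constraint must hold for every realization. The Shannon capacity of the link is
$$C_e=\sup I(X;X+Z),\qquad Z\sim P_e,$$
where $X$ is independent of $Z$ and satisfies $|X|\le\Gamma_e$ or $\mathbb EX^2\le\Gamma_e$, respectively. Every rate below $C_e$ is achievable for message transmission with vanishing maximal error probability [19, Ch. 7]. We have $C_e>0$, because no probability distribution equals a nontrivial translate of itself.

Two distinct nodes $s$ and $t$ hold the identities, and a node $d$ decides. The usual identification problem has $d=t$. We assume throughout that every node has a directed path to $d$. Nodes without such a path cannot influence the decision.

#### 2) Identification codes

Each node $v$ has an independent local random variable $\omega_v$, uniform on $[0,1]$. The *view* of $v$ consists of $\omega_v$ and the outputs it has observed so far. The view of $s$ also contains an identity $i\in[N]$, and that of $t$ an identity $j\in[N]$.

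**Definition 1.** An $(n,N,\lambda_1,\lambda_2)$ *identification code* specifies each input $X_{e,k}$, $k\le n$, as a function of the view of the tail of $e$ before time $k$, subject to the power constraints. It also specifies a decision $\psi\in\{0,1\}$ as a function of the final view of $d$. The acceptance probabilities $a(i,j)=\Pr[\psi=1\mid i,j]$ must satisfy
$$a(i,i)\ge1-\lambda_1\quad\text{for all }i,\qquad a(i,j)\le\lambda_2\quad\text{for all }i\ne j.$$
The code is *deterministic* if it does not use the $\omega_v$. The supremum of all $N$ for which a code exists is denoted by $N(n,\lambda_1,\lambda_2)$.

#### 3) Separating pairs

For $\mathcal A\subset\mathcal V$, let $\mathrm{In}(\mathcal A)$ be the set of links entering $\mathcal A$ from outside, and let $\mathrm{Out}(\mathcal A)$ be the set of links leaving $\mathcal A$.

**Definition 2.** Two nodes are *coupled* if they are equal or are joined, in either direction, by a feedback link. A pair $(\mathcal A,\mathcal B)$ of node sets is *separating* if $s\in\mathcal A$, $t\in\mathcal B$, and no node of $\mathcal A$ is coupled with a node of $\mathcal B$. If $s$ and $t$ are not coupled, we set
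$$C^*=\min_{(\mathcal A,\mathcal B)\text{ separating}}\Bigl(\sum_{e\in\mathrm{In}(\mathcal A)}C_e+\sum_{e\in\mathrm{In}(\mathcal B)}C_e\Bigr).\tag{1}$$

The two sets of a separating pair are disjoint, but they need not cover $\mathcal V$.

### C. Main Results

A *singular path* is a directed path of singular links, possibly of length zero. Let $\mathcal S_0$ be the set of nodes reachable from $s$ by a singular path. Let $\mathcal A_0$ be the set of nodes from which a singular path leads to $\mathcal S_0$. Define $\mathcal T_0$ and $\mathcal B_0$ in the same way, starting from $t$.

**Theorem 3.** *Consider a network as in Section II-B, and let $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$.*

1. *If $(\mathcal A_0,\mathcal B_0)$ is not separating, then $N(n,\lambda_1,\lambda_2)=\infty$ for all sufficiently large $n$.*
2. *If $(\mathcal A_0,\mathcal B_0)$ is separating, then $N(n,\lambda_1,\lambda_2)<\infty$ for every $n$.*

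*If $\mathcal F=\mathcal E$, the same statements hold for deterministic codes.*

If all noise distributions are absolutely continuous, then $\mathcal A_0=\{s\}$ and $\mathcal B_0=\{t\}$. In that case, arbitrarily large codes of a fixed blocklength exist exactly when a feedback link joins $s$ and $t$. Our main result describes what happens without such a link.

**Theorem 4.** *Consider a network as in Section II-B in which every $C_e$ is finite and no feedback link joins $s$ and $t$. Let $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$.*

1. *If $C^*>0$, then*
$$\lim_{n\to\infty}\frac1n\log\log N(n,\lambda_1,\lambda_2)=C^*.$$
2. *If $C^*=0$, then $\log N(n,\lambda_1,\lambda_2)=\Theta(n^2)$, with constants depending on the network and on $\lambda_1,\lambda_2$.*

*If $\mathcal F=\mathcal E$, the same statements hold for deterministic codes.*

In the terminology of [3], the capacity with respect to the rate function $2^{2^x}$ is $C^*$. Since the limit does not depend on $\lambda_1$ and $\lambda_2$, the strong converse holds. The proof also shows that $C^*$ is the value of a single maximum flow problem on $2|\mathcal V|$ vertices.

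If $d=t$, then $C^*>0$, because a path from $s$ to $t$ must enter $\mathcal B$. In this case our codes use $j$ only in the final decision. Thus the capacity is the same whether or not the receiver's transmissions may depend on its identity.

**Corollary 5.** *Let the network be a directed path from $s$ to $t=d$ with $m\ge2$ links, whose capacities $C_1,\ldots,C_m$ (in this order) are finite. Its identification capacity on the doubly exponential scale is $\min\{C_2,\ldots,C_m\}$ if the first link has feedback, and $\min\{C_1,\ldots,C_m\}$ otherwise.*

### D. Comparison and Discussion

#### 1) One relay

Suppose that both links in Fig. 1 are Gaussian with average power constraints, and that the second has noise variance $\sigma_2^2$. Over either link alone, the blocklength needed for $N$ identities does not depend on $N$ [3]. Over the two links in series, it is
$$(1+o(1))\,\frac{\log\log N}{\frac12\log(1+\Gamma_2/\sigma_2^2)}\qquad(N\to\infty).$$
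Feedback still helps, since it removes the first link from the minimum in Corollary 5. The identification capacity can therefore exceed the end-to-end transmission capacity by an arbitrary factor.

The finiteness assumption in Theorem 4 cannot simply be dropped. If the first link in Fig. 1 is singular and the second is Gaussian, then (1) is finite, but Theorem 3 gives arbitrarily large codes.

#### 2) Two-way relaying

Let $s$ and $t=d$ each be connected to a relay $r$ by one link in each direction, and write $C_{uv}<\infty$ for the capacity from $u$ to $v$. Then
$$C^*=\begin{cases}\min\{C_{rs}+C_{rt},\;C_{rs}+C_{sr},\;C_{rt}+C_{tr}\}&\text{if }\mathcal F=\varnothing,\\ C_{rs}+C_{rt}&\text{if }\mathcal F=\mathcal E.\end{cases}$$
With feedback, only the downlink capacities matter. This setting is related to that of [9], but differs from it in that our relay may randomize and our links have additive noise.

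#### 3) A referee

For the network $s\to d\leftarrow t$ we have $C^*=0$. The quadratic law of [13]–[15] therefore persists for real-valued links of finite capacity with feedback, although each player then shares unlimited randomness with the referee.

## III. Proof of the Main Results

We first show how much common randomness the network can deliver to $s$ and $t$, and turn it into identification codes. For the converse parts, we bound the likelihood ratio of a single link and then prove an upper bound that applies to every code. Throughout, we put $\lambda=\min\{\lambda_1,\lambda_2\}$ and $\gamma=1-\lambda_1-\lambda_2$.

### A. Common Randomness Generation

Our schemes consist of consecutive phases. Each phase satisfies the power constraints for its own length, and idle links carry the input 0. Hence the whole scheme satisfies the constraints.

We use the following result from [3, Sec. III-A]. For every non-discrete noise distribution and every $\eta>0$ there is an $n_0$ such that, for every $L$, some function of $n_0$ noise samples is within total variation distance $\eta$ of the uniform distribution on $[L]$. The function quantizes the first sample which is not an atom. Both ends of a feedback link can evaluate it when the input is 0.

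It follows that two coupled nodes can obtain a common, almost uniform *seed* of arbitrary size, in a time that does not depend on the size. Repetition gives independent seeds. A single node $v$ can take its seeds from $\omega_v$. If $\mathcal F=\mathcal E$, it can take them from any incident link instead. Seeds are the only randomness our schemes use, so all of them can be made deterministic if $\mathcal F=\mathcal E$.

**Lemma 6.** *For every singular link and every $\eta>0$ there is an $n_1$ such that, for every $L$, a message from $[L]$ can be transmitted in $n_1$ channel uses with maximal error probability at most $\eta$.*

*Proof.* Let $P$ be the noise distribution, and let $\mathcal N$ be a Borel set of Lebesgue measure zero with $P(\mathcal N)>0$. By Fubini's theorem, $\int P(\mathcal N+x)\,dx=0$. So almost every choice of $x_1,\ldots,x_L$ from a small interval around 0 satisfies $P(\mathcal N+x_m-x_l)=0$ for all $l\ne m$.

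To send $l$, repeat $x_l$. Almost surely no output lies in $\mathcal N+x_m$ for any $m\ne l$. Some output lies in $\mathcal N+x_l$, except with probability $(1-P(\mathcal N))^{n_1}$. ∎

**Lemma 7.** *Under the assumptions of Theorem 4, let $0<R<C^*$ and $\eta>0$. For all large $n$ there are an $L\ge2^{nR}$ and a scheme of length $n$, not using the identities, which gives $s$ and $t$ random variables $U_s,U_t\in[L]$ with the following property. The pair $(U_s,U_t)$ is within total variation distance $\eta$ of $(U,U)$, where $U$ is uniform on $[L]$.*

*Proof.* Fix a small $\rho>0$, and let $c_e$ be the largest integer with $c_e\rho<C_e$.

*Step 1: A flow problem.* Form a graph with two vertices $v',v''$ for every node $v$. For each link $e$ from $u$ to $v$, insert the arcs $v'\to u'$ and $u''\to v''$, both of capacity $c_e$. For each ordered pair $(u,v)$ of coupled nodes, insert an arc $u'\to v''$ of infinite capacity.

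Given a cut between $s'$ and $t''$, let $\mathcal A$ consist of the nodes $v$ with $v'$ on the side of $s'$, and let $\mathcal B$ consist of those with $v''$ on the side of $t''$. The cut has finite capacity exactly when $(\mathcal A,\mathcal B)$ is separating. Its capacity is then the sum of the $c_e$ over the disjoint sets $\mathrm{In}(\mathcal A)$ and $\mathrm{In}(\mathcal B)$. By the integral max-flow min-cut theorem, there are
$$r\ge C^*/\rho-|\mathcal E|$$
simple paths from $s'$ to $t''$ which together respect the capacities.

Each path uses exactly one infinite arc. In the original network, the $l$-th path therefore gives coupled nodes $u_l,v_l$, a directed path from $u_l$ to $s$, and a directed path from $v_l$ to $t$. Each link $e$ lies on at most $c_e$ of the paths to $s$, and on at most $c_e$ of the paths to $t$.

*Step 2: Using both path families at once.* We follow the algebraic method of [18]. Fix an integer $J$, and use $J+|\mathcal V|$ rounds of length $n'$. Let $\mathbb F$ be the field with $2^{\lfloor\rho n'\rfloor}$ elements. Before the first round, $u_l$ and $v_l$ generate a seed $(\xi_{l,1},\ldots,\xi_{l,J})\in\mathbb F^J$, independently for each $l\in[r]$. In every round, link $e$ carries $c_e$ field elements by means of a transmission code. Assume for now that all seeds are uniform and all transmissions are correct.

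Let every transmitted element be a linear combination of the seed symbols held by the transmitting node and the elements it received in earlier rounds. At the end, $s$ and $t$ each form $rJ$ linear combinations of the elements they know. The results are $M_s\xi$ and $M_t\xi$, where $\xi\in\mathbb F^{rJ}$ lists all seed symbols. The entries of the square matrices $M_s$ and $M_t$ are polynomials in the coefficients of the linear combinations, of degree at most $J+|\mathcal V|+1$.

The polynomial $\det M_s$ is nonzero. Indeed, forward $\xi_{l,k}$ over the $m$-th link of the path from $u_l$ to $s$ in round $k+m-1$. This uses at most $c_e$ elements per round on link $e$, and it makes $M_s$ the identity matrix. In the same way, $\det M_t$ is nonzero.

Thus $\det M_s\det M_t$ is a nonzero polynomial whose degree is bounded independently of $n'$. Once $|\mathbb F|$ exceeds this bound, some choice of coefficients makes both matrices invertible. Then $s$ and $t$ both recover $\xi$.

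*Step 3: Error and rate.* The number of seeds and transmissions does not depend on $n'$. Since $c_e\rho<C_e$, the probability of any transmission error tends to zero. The seeds can be brought jointly within $\eta/2$ of uniform in a time independent of $n'$. As $n'\to\infty$, the number of common bits per channel use tends to
$$\frac{\rho rJ}{J+|\mathcal V|}\ge\bigl(C^*-\rho|\mathcal E|\bigr)\frac{J}{J+|\mathcal V|}.$$
This exceeds $R$ if $\rho$ is small and $J$ is large. ∎

### B. Direct Parts of Theorems 3 and 4

#### 1) The coloring functions

We use the construction of [2], [3]. Let $M=\lceil4/\lambda\rceil$. By Hoeffding's inequality, two independent uniformly random functions $[L]\to[M]$ agree at more than $\lambda L/2$ points with probability at most $\exp(-\lambda^2L/8)$. By the union bound, if
$$N\le\exp(\lambda^2L/16),\tag{2}$$
there are functions $\chi_1,\ldots,\chi_N:[L]\to[M]$ any two of which agree at no more than $\lambda L/2$ points.

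#### 2) Code construction

In each of the following three codes, $d$ obtains the colors $\chi_i(U)$ and $\chi_j(U)$ for a random $U\in[L]$. It accepts if they are equal.

*Theorem 3, part 1.* Given $N$, choose $L$ satisfying (2). There are coupled nodes $u\in\mathcal A_0$ and $v\in\mathcal B_0$, and they generate a seed $U\in[L]$. By definition, some node $s_1$ is reachable by singular paths from both $s$ and $u$, and some node $t_1$ from both $t$ and $v$. Using Lemma 6, send $i$ and $U$ to $s_1$, and send $j$ and $U$ to $t_1$. These two nodes forward their colors to $d$, hop by hop, with transmission codes. No phase has a length that depends on $N$.

*Theorem 4, part 1.* Generate $U$ by Lemma 7, and let $s$ and $t$ forward their colors to $d$. Forwarding takes a bounded number of channel uses. By (2), $\liminf\frac1n\log\log N(n,\lambda_1,\lambda_2)\ge R$ for every $R<C^*$.

*Theorem 4, part 2.* We use the row-and-column protocol of [13], [15]. Let $L=w^2$, and identify $[L]$ with a $w\times w$ array. Node $s$ draws a random row and sends $d$ its index together with the values of $\chi_i$ on it. Node $t$ does the same for $\chi_j$ and an independent random column. Let $U$ be the intersection of the row and the column. Both messages have $O(w)$ bits, so for a small constant $c>0$ and $w=\lfloor cn\rfloor$ they can be delivered reliably within $n$ channel uses. By (2), $\log N(n,\lambda_1,\lambda_2)=\Omega(n^2)$.

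#### 3) Error analysis

If the seeds are exactly uniform and all transmissions are correct, then $U$ is uniform. In this ideal case there is no error of the first kind, and the error probability of the second kind is at most $\lambda/2$. Each code uses a bounded number of seeds and transmissions. We choose their accuracy so that the actual acceptance probabilities differ from the ideal ones by at most $\lambda/2$. Both error probabilities are then at most $\lambda$. ∎

### C. The Likelihood Ratio of a Single Link

Consider one link and omit the index $e$. We call an input process $X_1,\ldots,X_n$ *admissible* if it always satisfies the power constraint and each $Z_k$ is independent of $(X_1,\ldots,X_k,Z_1,\ldots,Z_{k-1})$. Every identification code induces an admissible process on every link. If the noise has a density $p$, and $q$ is a positive probability density, we define
$$\Lambda=\prod_{k=1}^n\frac{p(Y_k-X_k)}{q(Y_k)}.\tag{3}$$

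**Lemma 8.**

1. *Suppose the noise has a density. Then there is a $q$ such that for all $n$ and $\eta>0$ some $\tau<\infty$ satisfies $\Pr[\Lambda>\tau]\le\eta$ for all admissible processes.*
2. *Suppose $C<\infty$. Then the noise has a density, and for every $\delta>0$ there is a $q$ such that $\Pr[\Lambda>2^{n(C+\delta)}]\to0$ as $n\to\infty$, uniformly over admissible processes.*

*Proof.* 1) Put $\bar p(z)=P([z-1,z+1])$ and $\zeta(z)=\log^+(p(z)/\bar p(z))$. Then $\zeta(Z)$ is almost surely finite. Let $q_0$ be the convolution of $p$ with the density $\frac12e^{-|x|}$. It is positive, and
$$q_0(x+z)=\int\tfrac12e^{-|x+u|}p(z-u)\,du\ge\tfrac12e^{-|x|-1}\bar p(z).$$
Hence, for $P$-almost every $z$ and all $x$,
$$\log\frac{p(z)}{q_0(x+z)}\le2|x|+3+\zeta(z).\tag{4}$$
The power constraint bounds $\sum_k|X_k|$, and the distribution of $\sum_k\zeta(Z_k)$ does not depend on the input process. So $q=q_0$ has the required property.

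2) Let $W_x$ be the distribution of $x+Z$. Choose $0<w\le1/2$ so small that the uniform input on $[-w,w]$ meets the power constraint. Its output density is $f(y)=P([y-w,y+w])/(2w)$. Since $C<\infty$, we have $D(W_x\Vert f)<\infty$ for some $x\in[-w,w]$. Therefore $P$ has a density $p$, and $\log^+(p(Z)/f(x+Z))$ is integrable. As $f(x+z)\le\bar p(z)/(2w)$, it follows that
$$\mathbb E\zeta(Z)<\infty.\tag{5}$$

We now use Kemperman's theorem [20], in the form given in [21, Ch. 5]. It states that if the supremum $C$ of the mutual information over a convex set $\Pi$ of input distributions is finite, then there is an output distribution $Q^*$ with $\int D(W_x\Vert Q^*)\,\pi(dx)\le C$ for all $\pi\in\Pi$. Taking for $\pi$ the empirical distribution of the inputs, we obtain
$$\sum_{k=1}^nD(W_{X_k}\Vert Q^*)\le nC\quad\text{for every realization.}\tag{6}$$

Let $q^*$ be the density of the absolutely continuous part of $Q^*$. Set $q=2^{-\delta/4}q^*+\theta q_0$, where $\theta>0$ makes the total mass 1, and let $\imath(x,z)=\log(p(z)/q(x+z))$. Because $W_x$ is absolutely continuous,
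$$\mathbb E\,\imath(x,Z)\le D(W_x\Vert Q^*)+\delta/4.\tag{7}$$
By (4), $\imath(x,z)\le2|x|+c+\zeta(z)$ with $c=3-\log\theta$. By (5), there is a $b\ge0$ with $\mathbb E(\zeta(Z)-b)^+\le\delta/4$. Put $\imath_b(x,z)=\min\{\imath(x,z),\,2|x|+c+b\}$. Then almost surely
$$\log\Lambda\le\sum_k\imath_b(X_k,Z_k)+\sum_k(\zeta(Z_k)-b)^+.$$

By the law of large numbers, the second sum exceeds $n\delta/2$ with vanishing probability. For the first sum, note that $\Pr[\imath(x,Z)<-y]\le2^{-y}$ for all $y\ge0$. This gives $\mathbb E\,\imath_b(x,Z)^2\le(2|x|+c+b)^2+5$. After the conditional means are subtracted, the first sum is therefore a martingale of variance $O(n)$, uniformly over admissible processes. By (6) and (7), the conditional means add up to at most $n(C+\delta/4)$. By Chebyshev's inequality, the first sum exceeds $n(C+\delta/2)$ with probability $O(1/n)$. ∎

### D. An Upper Bound for All Codes

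#### 1) A sampling lemma

The next lemma adapts the argument of Babai and Kimmel [15], who replace a randomized message by a short list of samples. Related sampling ideas underlie [4] and [16]. Two features are needed here. The bound must be linear in $\kappa$ up to logarithmic factors, and it must not depend on the size of the underlying spaces.

**Lemma 9.** *Let $\mu,\nu$ be probability measures, let $\kappa,H\ge1$, and let $0<\Delta\le1$. Let $K(\alpha,\beta)$ take values in $[0,\kappa]$. For $i\in[N]$, let $g_i$ and $h_i$ take values in $[0,H]$, with $\int g_i\,d\mu\le1$ and $\int h_i\,d\nu\le1$. Suppose that*
$$b(i,j)=\iint g_i(\alpha)K(\alpha,\beta)h_j(\beta)\,\mu(d\alpha)\,\nu(d\beta)$$
*satisfies $b(i,j)\le1$ for all $i,j$, and $b(i,i)-b(j,i)\ge\Delta$ for all $i\ne j$. Then*
$$\log N\le c\,\kappa\,\bigl(\log(2H\kappa)\bigr)^2,$$
*where $c$ depends only on $\Delta$.*

*Proof.* Set
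$$\varepsilon=\frac\Delta8,\qquad\theta=\frac{\Delta}{32H\kappa},\qquad\ell=\Bigl\lceil\frac{3\kappa}{\varepsilon^2}\ln\frac2\theta\Bigr\rceil,\qquad m=\lceil\ell H\rceil.$$
Draw $\alpha_1,\ldots,\alpha_m$ independently from $\mu$. Given these points, form a set $\mathcal I_i\subset[m]$ for each $i$ by including every index $r$ independently with probability $\ell g_i(\alpha_r)/m$. Define
$$u_i(\beta)=\int g_i(\alpha)K(\alpha,\beta)\,\mu(d\alpha),\qquad\hat u_i(\beta)=\frac1\ell\sum_{r\in\mathcal I_i}K(\alpha_r,\beta).$$

Fix $i$ and $\beta$. With respect to both stages of the random choice, $\ell\hat u_i(\beta)/\kappa$ is a sum of $m$ independent $[0,1]$-valued variables, and its mean is $y=\ell u_i(\beta)/\kappa$. By Bernstein's inequality, such a sum deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(2y+x))$. The choice $x=\varepsilon(1+u_i(\beta))\ell/\kappa$ gives
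$$\Pr\bigl[|\hat u_i(\beta)-u_i(\beta)|>\varepsilon(1+u_i(\beta))\bigr]\le2\exp\Bigl(-\frac{\varepsilon^2\ell}{3\kappa}\Bigr)\le\theta.$$

Let $\mathcal D_i$ be the random set of those $\beta$ at which this deviation occurs. Then $\mathbb E\nu(\mathcal D_i)\le\theta$ and $\mathbb E|\mathcal I_i|\le\ell$. Call $i$ *good* if $\nu(\mathcal D_i)\le4\theta$ and $|\mathcal I_i|\le4\ell$. By Markov's inequality, each $i$ is good with probability at least $1/2$. Fix a realization with at least $N/2$ good indices.

Suppose that $\mathcal I_i=\mathcal I_j$ for two good indices $i\ne j$. Then $\hat u_i=\hat u_j$, so $u_i-u_j\le\varepsilon(2+u_i+u_j)$ outside $\mathcal D_i\cup\mathcal D_j$. On $\mathcal D_i\cup\mathcal D_j$ we have $u_i-u_j\le\kappa$. Integration against $h_i\,d\nu$ yields
$$b(i,i)-b(j,i)\le\varepsilon\bigl(2+b(i,i)+b(j,i)\bigr)+8\theta H\kappa\le\tfrac34\Delta,$$
which contradicts the assumption.

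Hence the good indices have distinct sets $\mathcal I_i$, and $N/2\le(m+1)^{4\ell}$. The claim follows because $\ell=O(\kappa\log(2H\kappa))$ and $\log(m+1)=O(\log(2H\kappa))$, with constants depending only on $\Delta$. ∎

#### 2) From a network code to a bilinear form

Let $(\mathcal A,\mathcal B)$ be a separating pair, and let $s\in\mathcal S\subset\mathcal A$ and $t\in\mathcal T\subset\mathcal B$. Put
$$\mathcal E_1=\mathrm{In}(\mathcal A)\cup\mathrm{In}(\mathcal B),\qquad\mathcal E_2=\mathrm{Out}(\mathcal S)\cup\mathrm{Out}(\mathcal T).$$
In the following bound, the links outside $\mathcal E_1$ contribute only logarithmically.

**Lemma 10.** *Fix $n$. Suppose that every $e\in\mathcal E_1\cup\mathcal E_2$ has a noise density $p_e$. Suppose also that for each such $e$ there are a positive density $q_e$ and a number $\tau_e\ge1$ for which the ratio $\Lambda_e$ from (3) satisfies*
$$\Pr[\Lambda_e>\tau_e]\le\frac{\gamma}{4|\mathcal E|}\tag{8}$$
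*for all admissible processes. Then every $(n,N,\lambda_1,\lambda_2)$ code satisfies*
$$\log N\le c\,\Bigl(\prod_{e\in\mathcal E_1}\tau_e\Bigr)\Bigl(1+\sum_{e\in\mathcal E_1\cup\mathcal E_2}\log\tau_e+|\mathcal E_1\cap\mathcal E_2|\,n\log(2n)\Bigr)^2,$$
*where $c$ depends only on the network and on $\gamma$.*

*Proof. Step 1: Rounding.* A link in $\mathcal E_1\cap\mathcal E_2$ runs between $\mathcal A$ and $\mathcal B$. It therefore has no feedback, and $p_e$ has finite variation $V_e$. (If $\mathcal F=\mathcal E$, there are no such links.) Round the inputs of these links toward zero to multiples of $\eta/n$, which preserves the power constraints.

Since $\int|p_e(y-x)-p_e(y-x')|\,dy\le V_e|x-x'|$, the joint distribution of all views changes by at most $\eta\sum_eV_e$ in total variation. Choose $\eta$ so that this is at most $\gamma/8$. From now on we work with the rounded code, whose acceptance probabilities satisfy
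$$a(i,i)-a(j,i)\ge3\gamma/4\quad\text{for }i\ne j.\tag{9}$$
The rounded inputs lie in a finite set $\mathcal G$ which does not depend on the code, and $|\mathcal G|=O(n^{3/2})$.

*Step 2: A reference experiment.* We run the code with two changes.

- For $e\in\mathcal E_1\cup\mathcal E_2$, the outputs are drawn independently from $q_e$.
- For $e\in\mathcal E_1\cap\mathcal E_2$, the inputs are drawn independently and uniformly from $\mathcal G$.

We call these outputs and inputs *replaced*. All other variables are generated as before. The reference experiment is driven by independent *basic variables*: the $\omega_v$, the replaced outputs and inputs, and the noise of the links outside $\mathcal E_1\cup\mathcal E_2$. Their distribution does not depend on $(i,j)$. We write $\mathbb E_0$ for the expectation over them.

For $e\in\mathcal E_2\setminus\mathcal E_1$, put $\Lambda'_e=\Lambda_e$. For $e\in\mathcal E_1\cap\mathcal E_2$, put $\Lambda_e'=|\mathcal G|^n$ if the replaced inputs are the ones which the encoder prescribes, and $\Lambda_e'=0$ otherwise. For these links, $\Lambda_e$ is evaluated at the replaced inputs.

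Generate all inputs and outputs in temporal order. A variable which is not replaced has the same conditional distribution in the true experiment and in the reference experiment. For a replaced variable, the true conditional distribution has a density with respect to the reference one. Multiplying these densities, we obtain
$$a(i,j)=\mathbb E_0\Bigl[\psi\prod_{e\in\mathrm{Out}(\mathcal S)}\Lambda'_e\;\prod_{e\in\mathcal E_1}\Lambda_e\prod_{e\in\mathrm{Out}(\mathcal T)}\Lambda'_e\Bigr].\tag{10}$$

*Step 3: Dependence on the identities.* Let $\alpha$ consist of the following basic variables:

- the $\omega_v$ with $v\in\mathcal A$;
- the replaced inputs of links with tail in $\mathcal S$;
- the replaced outputs or the noise, whichever is basic, of all links with head in $\mathcal A$ and of all links from $\mathcal A$ to $\mathcal V\setminus(\mathcal A\cup\mathcal B)$.

Define $\beta$ in the same way from $\mathcal B$ and $\mathcal T$. The two collections are disjoint, and hence independent. Denote their distributions by $\mu$ and $\nu$. In the reference experiment, the following two facts hold by induction over time.

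(a) *The views of the nodes in $\mathcal A$ are functions of $(\alpha,i)$, and those of the nodes in $\mathcal B$ are functions of $(\beta,j)$.* Indeed, the outputs of links entering $\mathcal A$ are replaced and belong to $\alpha$. Every other link observed in $\mathcal A$ has its tail in $\mathcal A$. Its head is not in $\mathcal B$, since no feedback link joins $\mathcal A$ and $\mathcal B$. So its output either belongs to $\alpha$ or is the sum of an input computed in $\mathcal A$ and a noise variable from $\alpha$. The argument for $\mathcal B$ is the same.

(b) *The views of the nodes outside $\mathcal S\cup\mathcal T$ are functions of the basic variables alone.* Indeed, if such a node observes a link with tail in $\mathcal S\cup\mathcal T$, then that link is in $\mathcal E_2$ and its output is replaced. Every other link it observes has its input computed outside $\mathcal S\cup\mathcal T$.

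By (a) and the definition of $\alpha$, the first product in (10) is a function of $(\alpha,i)$. Likewise, the third is a function of $(\beta,j)$. The second product does not depend on $(i,j)$, because the input of a link in $\mathcal E_1$ is either replaced or computed from a view covered by (b). The decision $\psi$ can be attached to the first product if $d\in\mathcal S$, to the third if $d\in\mathcal T$, and to the second otherwise.

*Step 4: Truncation.* In (10), multiply each $\Lambda_e$ with $e\in\mathcal E_1\cup\mathcal E_2$ by the indicator of $\{\Lambda_e\le\tau_e\}$. This includes the ratios which appear as $\Lambda'_e$. Call the resulting expectation $b(i,j)$. It is the probability, in the true experiment, that $d$ accepts and no $\Lambda_e$ exceeds its threshold. By (8),
$$a(i,j)-\gamma/4\le b(i,j)\le a(i,j)\le1.$$
Together with (9), this gives $b(i,i)-b(j,i)\ge\gamma/2$ for $i\ne j$.

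Attach $\psi$ as in Step 3. Let $g_i(\alpha)$ and $h_j(\beta)$ be the first and third truncated products. Let $K(\alpha,\beta)$ be the second truncated product, averaged over all basic variables outside $\alpha$ and $\beta$. Then $b$ has the form required in Lemma 9, with
$$\kappa=\prod_{e\in\mathcal E_1}\tau_e,\qquad H=|\mathcal G|^{n|\mathcal E_1\cap\mathcal E_2|}\prod_{e\in\mathcal E_2\setminus\mathcal E_1}\tau_e.$$

It remains to check the integrals of $g_i$ and $h_j$. The untruncated product $\prod_{e\in\mathrm{Out}(\mathcal S)}\Lambda'_e$ is the density, relative to the reference experiment, of the experiment in which only the corresponding replacements are undone. Its $\mathbb E_0$-mean is therefore 1, and $\int g_i\,d\mu\le1$. In the same way, $\int h_j\,d\nu\le1$. Lemma 9 with $\Delta=\gamma/2$ now gives the claim. ∎

### E. Converse Parts of Theorems 3 and 4

*Theorem 3, part 2.* Take $(\mathcal A,\mathcal B,\mathcal S,\mathcal T)=(\mathcal A_0,\mathcal B_0,\mathcal S_0,\mathcal T_0)$. By the definition of these sets, no singular link enters $\mathcal A_0$ or $\mathcal B_0$, and none leaves $\mathcal S_0$ or $\mathcal T_0$. So all links in $\mathcal E_1\cup\mathcal E_2$ have noise densities. For every $n$, part 1 of Lemma 8 provides finite thresholds which satisfy (8) and do not depend on the code. Lemma 10 then gives $N(n,\lambda_1,\lambda_2)<\infty$.

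*Theorem 4.* Let $(\mathcal A,\mathcal B)$ attain the minimum in (1), and take $\mathcal S=\{s\}$ and $\mathcal T=\{t\}$. Fix $\delta>0$. By part 2 of Lemma 8, condition (8) holds with $\tau_e=2^{n(C_e+\delta)}$ for all large $n$. Lemma 10 gives
$$\log N(n,\lambda_1,\lambda_2)\le2^{n(C^*+|\mathcal E|\delta)}\cdot O\bigl(n^2\log^2n\bigr).$$
Since $\delta$ is arbitrary, this proves the upper bound in part 1.

If $C^*=0$, then $\mathcal E_1$ is empty, because every link has positive capacity. In this case Lemma 10 gives $\log N(n,\lambda_1,\lambda_2)=O(n^2)$, which is the upper bound in part 2. All these bounds apply in particular to deterministic codes. ∎

### F. Proof of Corollary 5

Denote the nodes by $s=v_0,v_1,\ldots,v_m=t$. Let $(\mathcal A,\mathcal B)$ be separating, and let $l\ge1$ be the smallest index with $v_l\in\mathcal B$. The $l$-th link enters $\mathcal B$, so the sum in (1) is at least $C_l$. If the first link has feedback, then $v_1$ is coupled with $s$, and hence $l\ge2$.

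Conversely, the pair $(\{s\},\{v_l,\ldots,v_m\})$ has sum exactly $C_l$. It is separating for every $l\ge2$, and also for $l=1$ if the first link has no feedback. The corollary now follows from Theorem 4. ∎

## IV. Conclusions

For absolutely continuous noise, the unbounded identification codes of [3] require a feedback link directly between the two nodes that hold the identities. No arrangement of relays with link-by-link feedback can replace it. Without such a link, and with finite link capacities, the identification capacity is given by (1). Feedback enters this formula only by restricting the pairs of node sets over which the minimum is taken.

Several questions remain open. We have not determined the constant in the quadratic regime. For networks with links of infinite capacity, Theorem 3 decides whether the code size is finite, but does not give its growth. Finally, our proofs use the independence of the links, and they do not cover networks with broadcast or interference.
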